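# Mixing real and complex poles in uniform-in-time rational approximation of the matrix exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much shared real-pole approximants of $\exp(-tz)$, for $z\ge0$ and $t$ in a compact positive interval, can gain from complex poles when one conjugate pair costs as much as $c\ge2$ real poles. If $k/m$ is small, allowing $k$ pairs besides $m$ real poles reduces the best error by a factor $(k/m)^{\Theta(k)}$, up to powers of $m$. Hence real poles alone never give the best asymptotic convergence exponent per unit cost, but their deficit is only $e^{-\Theta(c)}$. For a single time point, the deficit is asymptotic to $4\sqrt{10}\,(\sqrt2-1)^c$ as $c\to\infty$. For a single time point we also show that, along a sequence of budgets, mixed approximants are exponentially more accurate than the classical best approximants of the same cost once $c$ exceeds an explicit constant $c_*<4$, numerically $2.73$. All results concern exact arithmetic.

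## 1 Introduction

Let $A$ be a real symmetric positive semidefinite matrix, $\mathbf b$ a real vector, and $T=[t_{\min},t_{\max}]$ with $0<t_{\min}\le t_{\max}$. If the functions $\exp(-tz)$, $t\in T$, are approximated on $z\ge0$ by rational functions with a common denominator, then one set of shifted linear solves yields $\exp(-tA)\mathbf b$ for all $t\in T$. A negative pole requires a real positive definite solve. A conjugate pair requires a complex solve, which is more expensive. Güttel and Shao [9] measure a cost ratio of about $8.7$ on an electromagnetic problem, and they advocate real poles for this reason. We ask how far their approach can be improved when complex poles are allowed but must be paid for.

Let $\mathcal Q_{m,k}$ be the set of products $q=q_1q_2$ of real polynomials without zeros in $[0,\infty)$, where $q_1$ has only real zeros, $\deg q_1\le m$, and $\deg q_2\le2k$. The best time-uniform error in this class is
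$$
E_{m,k}(T)=\inf_{q\in\mathcal Q_{m,k}}\ \max_{t\in T}\ \min_{\deg p\le\deg q}\ \sup_{z\ge0}\Big|\frac{p(z)}{q(z)}-e^{-tz}\Big|.
$$
If a complex solve costs as much as $c\ge2$ real solves, such a family costs at most $m+ck$. We compare the convergence exponents per unit cost
$$
\Phi_T=\lim_{m\to\infty}\frac{-\log E_{m,0}(T)}{m},\qquad
\Psi_T(c)=\limsup_{m+k\to\infty}\frac{-\log E_{m,k}(T)}{m+ck}.
$$

For a single time point, both pure strategies are well understood. Andersson [2] and Borwein [4] showed that $\Phi_{\{1\}}=\log(1+\sqrt2)$, attained by the repeated pole $-m/\sqrt2$. Xue and Zhang [16] recently found the order $m^{-1/2}(\sqrt2-1)^m$ for that pole. The unrestricted best approximants of degree $n$, introduced in [5], have error $e^{-hn+o(n)}$ with $h=\log 9.28902\ldots$, by Gonchar and Rakhmanov [7]; see [3] for the leading constant. Their exponent per unit cost is $2h/c$. For time intervals, concentrated real poles are optimized in [8], and distinct real poles are compared numerically with complex ones in [9]. We are not aware of earlier convergence rates for the mixed classes.

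After preparations in sections 2–4, we show in section 5 that, for every $T$ and sufficiently small $k/m>0$,
$$
m^{-C}\Big(\frac{k}{Cm}\Big)^{k}\le e^{m\Phi_T}E_{m,k}(T)\le m^{C}\Big(\frac km\Big)^{\kappa k},
$$
where $C,\kappa>0$ depend on $T$. The upper bound uses just one repeated conjugate pair. The gain per complex solve is unbounded as $k/m\to0$, so $\Psi_T(c)>\Phi_T$ for every $c$. The lower bound covers all placements of the poles, and it shows that the difference is exponentially small in $c$.

In section 6 we treat a single time point. We find the sharp constant,
$$
\Psi_{\{1\}}(c)-\log(1+\sqrt2)\sim4\sqrt{10}\,(\sqrt2-1)^c\qquad(c\to\infty),
$$
and prove that $\Psi_{\{1\}}(c)>2h/c$ for $c>c_*$, where $c_*<4$. So neither pure strategy is asymptotically optimal at the usual flop ratio $c=4$, or at any larger ratio. Section 7 lists what remains open.

## 2 Reduction to Hankel forms

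As in the Carathéodory–Fejér method [15], we replace approximation errors by singular values. For any $n>0$, the substitution $z=-n\zeta^2$ maps $\mathbb H=\{\Re\zeta>0\}$ onto $\mathbb C\setminus[0,\infty)$. Put
$$
b_a(\zeta)=\frac{a-\zeta}{a+\zeta},\qquad
\beta_\xi(\zeta)=\frac{(\zeta-\xi)(\zeta-\bar\xi)}{(\zeta+\xi)(\zeta+\bar\xi)},\qquad
g(\zeta,\xi)=\log\Big|\frac{\zeta+\bar\xi}{\zeta-\xi}\Big|.
$$
A denominator $q$ corresponds to a Blaschke product $\mathcal B$ with a factor $b_a$ for each real pole $-na^2$ and a factor $\beta_\xi$ for each pair $-n\xi^2,-n\bar\xi^2$. The constants $b_0=-1$ and $b_\infty=1$ represent unused poles. We call a function *real* if it commutes with complex conjugation. The letter $C$ denotes positive constants that may change from line to line.

Let $H^2$ be the Hardy space of $\mathbb H$, with reproducing kernel $1/(\zeta+\bar\xi)$. Denote by $s_0(W)\ge s_1(W)\ge\cdots$ the singular values of the form
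$$
(u,v)\mapsto\frac1{2\pi i}\int_{i\mathbb R}Wuv\,d\zeta,\qquad u,v\in H^2 .
$$
For continuous $W$ vanishing at infinity, the theorems of Nehari and Adamjan–Arov–Krein [1], [13, Chs. 1, 4] state that
$$
s_0(W)=\operatorname{dist}_{L^\infty}(W,H^\infty),\qquad s_l(W)=\min_{\deg b\le l}s_0(Wb),\tag{2.1}
$$
where $b$ runs over Blaschke products. The best meromorphic approximant is unique, so $b$ can be taken real if $W$ is real.

When $W$ is $e^{nt\zeta^2}$ times a finite Blaschke product, the path can be moved into $\mathbb H$. Its ends may be vertical, or rays with $\pi/4<|\arg\zeta|<\pi/2$. In particular,
$$
s_0(W)\le\sup_{\Re\zeta=x}|W(\zeta)|\qquad(x\ge0).\tag{2.2}
$$

**Lemma 2.1.** *Let $q$ be a real polynomial of degree $N$ without zeros in $[0,\infty)$. Let $E$ be the best error for $e^{-tz}$ with denominator $q$, and let $s=s_0(e^{nt\zeta^2}\mathcal B)$. Then $s\le E\le Cs\,(N+1+\log(1/s))$, with an absolute constant $C$.*

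*Proof.* Write $f=e^{nt\zeta^2}$. The first inequality holds because $(p/q)\mathcal B\in H^\infty$. By [2], it also gives $s_j(f)\le C2^{-j}$.

Conversely, choose $\psi\in H^\infty$ with $\|f\mathcal B-\psi\|_\infty=s$, and let $R$ be the sum of the principal parts of $\psi/\mathcal B$ in $\mathbb H$. The form with symbol $f-R$ has norm at most $s$, and it differs from that of $f$ by rank at most $N$. Hence
$$
\sum_js_j(f-R)\le Cs\,(N+1+\log(1/s)).
$$
Write $f(\zeta)=f_-(\zeta)+f_-(-\zeta)$, with $f_-$ in the Hardy space of the left half-plane. The supremum norm of the antianalytic symbol $f_--R$ is at most twice the sum of its singular values [6]. So $R(\zeta)+R(-\zeta)$, which has the form $p(z)/q(z)$, attains the asserted accuracy. ∎

Together with (2.1) and [7], the lemma gives
$$
s_j(e^{n\zeta^2})=e^{-hj+o(j)},\tag{2.3}
$$
where the left side does not depend on $n$. The next estimates follow the method of Parfenov [12] and Prokhorov [14].

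**Lemma 2.2.** *Let $\Gamma\subset\mathbb H$ be a contour on which $d\omega=|W|\,|d\zeta|/(4\pi\Re\zeta)$ is a finite measure. Let $P$ be the product of the $l$ largest singular values of $\frac1{2\pi i}\int_\Gamma Wuv\,d\zeta$. Then*
$$
\text{(a)}\ \ P\le\prod_{j<l}\ \inf_{\deg b\le j}\int|b|^2d\omega,\qquad
\text{(b)}\ \ P\le\int_{\Gamma^l}e^{-\sum_{i\ne j}g(\zeta_i,\zeta_j)}\,d\omega^{\otimes l}.
$$

*Proof.* Let $S$ be the restriction operator from $H^2$ to $L^2(\Gamma,|W||d\zeta|/2\pi)$. Horn's inequality gives $P\le\prod_{j<l}s_j(S)^2$. For (a), note that $bH^2$ has codimension at most $j$, and that $|u(\zeta)|^2\le\|u\|^2/(2\Re\zeta)$. For (b), bound the product by the trace of the $l$th exterior power of $SS^*$. By Fredholm's formula this trace is $1/l!$ times the integral of the Cauchy determinant
$$
\det\Big[\frac1{\zeta_i+\bar\zeta_j}\Big]=e^{-\sum_{i\ne j}g(\zeta_i,\zeta_j)}\prod_j\frac1{2\Re\zeta_j}.\qquad∎
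$$

## 3 Approximation with real poles only

We need to control arbitrary real poles, not only concentrated ones. Use the scale $n=m$. A *real-pole product* is $B_m=\prod_{j=1}^mb_{a_j}$ with $a_j\in[0,\infty]$, and its counting measure is $\nu_m=\frac1m\sum\delta_{a_j}$. For a probability measure $\nu$ on the compact interval $[0,\infty]$, put
$$
G^\nu(\zeta)=-\int\log|b_a(\zeta)|\,d\nu(a),\qquad f_{\nu,t}(\zeta)=t\,\Re\zeta^2-G^\nu(\zeta),
$$
$$
M_{\nu,t}(x)=\max_{y}f_{\nu,t}(x+iy),\qquad V(\nu,t)=\min_{x\ge0}M_{\nu,t}(x).
$$
Thus $|e^{mt\zeta^2}B_m|=\exp(mf_{\nu_m,t})$. For one repeated pole, such straight contours also appear in [16]. We drop subscripts when they are clear.

With $Y=y^2$, the function
$$
R(x,Y,a):=|b_a(x+iy)|^2=1-\frac{4ax}{(a+x)^2+Y}\tag{3.1}
$$
is nondecreasing and concave in $Y$. Hence $f$ is concave in $Y$, and
$$
f(x+iy)\le f(x+i\eta)+t\eta^2\qquad(|y|\le\eta).\tag{3.2}
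$$
Off the real axis, $f$ is jointly continuous in $(\nu,t,\zeta)$, and $0\le G^\nu\le\log(1+2x/|y|)$. By (3.2), $M$ is therefore jointly continuous, with $M(0)=0$. Since $M(x)\ge f(x+ix/2)\ge\frac34tx^2-\log5$, its minimizers are bounded for $t\in T$, and $V$ is continuous. By the three-lines theorem, $M$ is convex in $x$.

If $\nu$ is carried by $\{0,\infty\}$, then $M(x)=tx^2$. Otherwise $f$ is strictly concave in $Y$ for $x>0$. In that case (3.1) gives $G^\nu\ge x/C$ for $x,|y|\le1$, and so $V<0$. We then call $\zeta_0=x_0+iy_0$, with $y_0\ge0$, a *saddle* of $(\nu,t)$ if $f(\zeta_0)=M(x_0)=V$. In the open first quadrant, $f$ is the real part of
$$
\phi(\zeta)=t\zeta^2+\int\log b_a(\zeta)\,d\nu(a),\qquad
\phi'(\zeta)=2t\zeta+\int\frac{2a}{\zeta^2-a^2}\,d\nu(a).
$$

**Lemma 3.1.** *At a saddle, $M(x)=V+o(|x-x_0|)$. If $y_0>0$, then $\phi'(\zeta_0)=0$, $\Re\phi''(\zeta_0)>0$, and there is no other saddle.*

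*Proof.* Let $Y_0=y_0^2$ and $R_0(a)=R(x_0,Y_0,a)$. By monotone convergence, the right $Y$-derivative of $f$ at the saddle is $-t+\frac12\int R_Y/R_0\,d\nu$, and this is nonpositive. Now $R_0$ can be small only near $a=x_0$, where $R_Y$ is bounded below. So $1/R_0\in L^1(\nu)$, and
$$
\tilde f(x,Y)=t(x^2-Y)+\frac12\int\Big(\log R_0+\frac R{R_0}-1\Big)d\nu
$$
is a smooth majorant of $f$. It is strictly concave in $Y$, with the same value and $Y$-derivative as $f$ at $(x_0,Y_0)$. Hence $Y_0$ is the unique maximizer of $\tilde f(x_0,\cdot)$, and $\tilde M=\max_{Y\ge0}\tilde f$ has derivative $\tilde f_x(x_0,Y_0)$ at $x_0$. Since $V\le M\le\tilde M$ with equality at $x_0$, this derivative vanishes. The first claim follows.

If $y_0>0$, then at the saddle $f_x=\tilde f_x=0$, $f_y=0$, and $\Re\phi''=f_{xx}=-4Y_0f_{YY}>0$. Thus $M(x)\ge f(x+iy_0)>V$ for $x\ne x_0$ near $x_0$. Convexity gives uniqueness. ∎

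To realize a given $\nu$, let $a_j$ be its $(j-\frac12)/m$ quantile. The function $a\mapsto-\log|b_a(\zeta)|$ is unimodal, so Koksma's inequality gives $m|G^{\nu_m}-G^\nu|\le\log(1+2x/|y|)$. With (3.2), we obtain for bounded $x$ and $m\ge2$
$$
\log|e^{mt\zeta^2}B_m(\zeta)|\le mf_{\nu,t}(\hat\zeta)+C\log m,\qquad\hat\zeta=x+i\max(|y|,1/m).\tag{3.3}
$$
The converse estimate uses the tilting argument from the Gärtner–Ellis theorem.

**Theorem 3.2.** *Let $m\to\infty$ along a sequence, with $k=o(m)$ and $\nu_m\to\nu$ weakly. Then, for every $t>0$,*
$$
\liminf\tfrac1m\log s_{2k}(e^{mt\zeta^2}B_m)\ge V(\nu,t).
$$
*Moreover, $\Phi_T$ exists, and $\Phi_T=-\min_\nu\max_{t\in T}V(\nu,t)>0$.*

*Proof.* Let $\varepsilon$ be the singular value in question, and let $b$ attain the minimum in (2.1). Put $F=e^{mt\zeta^2}B_mb/(1+\zeta)$. Let $N(x)$ be the norm of $F(x+iy)$ in $L^2(dy/2\pi)$.

Continuity of $M$ gives $N(x)\le e^{mM(x)+o(m)}$. For $x>0$ the reverse inequality also holds. Indeed, take a short segment of the line, off the real axis, on which $f$ is close to $M(x)$. The mean of $\log|b|$ over it is at least $-Ck$, and Jensen's inequality applies.

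Write $F(\zeta)=\int_{\mathbb R}\psi(s)e^{s\zeta}ds$. Then $N(x)=\|\psi(s)e^{xs}\|_2$, and $\|\psi\|_{L^2(0,\infty)}=\operatorname{dist}(F,H^2)\le\varepsilon$. Let $x_0$ be the largest minimizer of $M$. For $\delta>0$, put $x_j=x_0+j\delta$ and $X=(M(x_2)-V)/\delta$. Splitting the $s$-axis at $0$ and $mX$ gives
$$
N(x_1)\le N(x_0)+e^{mXx_1}\varepsilon+e^{-mX\delta}N(x_2).
$$
The first and last terms on the right are at most $e^{mV+o(m)}$, whereas $M(x_1)>V$. Therefore $\liminf\frac1m\log\varepsilon\ge V-Xx_1$. As $\delta\to0$ we have $X\to0$, by Lemma 3.1 or because $M=tx^2$. This proves the first claim.

The first claim, weak compactness and Lemma 2.1 give the required lower bound for $E_{m,0}$. The upper bound follows from (3.3), (2.2) and Lemma 2.1. ∎

We call $\nu$ *optimal* if $\max_{t\in T}V(\nu,t)=-\Phi_T$. A time is then *active* if it attains this maximum.

For a single time point the optimum is explicit. Every vertical line meets the ray $\arg\zeta=\pi/4$. On this ray $\Re\zeta^2=0$, and
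$$
|b_a(\zeta)|\ge\sqrt2-1,\quad\text{with equality only for }a=|\zeta|.\tag{3.4}
$$
Thus $V\ge\log(\sqrt2-1)$. Equality forces $\nu=\delta_a$ with saddle $ae^{i\pi/4}$, and then $\phi'=0$ gives $ta^2=1/\sqrt2$. Conversely, this choice gives equality by concavity in $Y$. So Andersson's measure is the only optimal one, and its saddle is nonreal.

## 4 The gain from conjugate pairs at a nonreal saddle

We now compute what $k$ free pairs can add to given real poles.

**Theorem 4.1.** *Let $m\to\infty$ along a sequence, with $1\le k=o(m)$, $t_m\to t>0$ and $\nu_m\to\nu$. Suppose that $(\nu,t)$ has a nonreal saddle $\zeta_0$, and put $\Lambda=|\phi''(\zeta_0)|/|\beta_{\zeta_0}'(\zeta_0)|^2$. Then $W=e^{mt_m\zeta^2}B_m$ satisfies*
$$
s_{2k}(W)\ge m^{-O(1)}\,e^{mV(\nu_m,t_m)}\,\frac{k!}{\big((\Lambda+o(1))\,m\big)^k}.
$$
*If also $k/\log^2m\to\infty$, this holds with equality and without the factor $m^{-O(1)}$.*

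The proof uses Gaussian nodes on a path of steepest descent, as in oscillatory quadrature [10]. Its lower bound is a quantitative local version of the reflection and phase-correction idea of [7, §3].

*Proof.* Put $\theta=k/m$, $\rho=\theta^{1/8}$ and $\Delta=k\rho+\log m$. All constants are independent of $m$ and $k$.

*Step 1: the contour.* By Hurwitz's theorem, the function $\phi_m$ belonging to $(\nu_m,t_m)$ has a critical point $\zeta_m\to\zeta_0$. It is a saddle, by concavity in $Y$ and convexity of $M$. Divide $W$ by $W(\zeta_m)$, whose modulus is $e^{mV(\nu_m,t_m)}$. Define $\Lambda_m\to\Lambda$ using $\phi_m$ and $\zeta_m$, and put
$$
D_j=j!\,(\Lambda_mm)^{-j}.
$$

There are conformal maps $Z=Z_m$, converging uniformly near a fixed small disc $|w|\le\rho_0$, such that $Z(0)=\zeta_m$ and $W(Z(w))=e^{-mw^2/2}$. Since $\Re\phi''(\zeta_0)>0$, the vertical line through $\zeta_m$ satisfies $\Re w^2\ge|w|^2/C$ in this disc. Replace that part of the line by the image of $[-\rho_0,\rho_0]$ and two short arcs of $|w|=\rho_0$. Do the same at $\bar\zeta_m$, and call the resulting contour $\Gamma$.

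Let $I=[-\epsilon_0\rho,\epsilon_0\rho]$, with a small constant $\epsilon_0$. By concavity in $Y$, the integral of $|W|$ over $\Gamma\setminus(Z(I)\cup\overline{Z(I)})$ is at most $Ce^{-m\rho^2/C}$. This is negligible below, because $k\log(1/\theta)+\log m=o(m\rho^2)$.

For $|w|,|w'|\le\rho$, we have
$$
\beta_{Z(w')}(Z(w))=(w-w')\,\Theta(w,w'),\qquad|\Theta|^2=\frac{1+O(\rho)}{\Lambda_m},\qquad\partial_w\log\Theta=O(1).\tag{4.1}
$$
Write $\|p\|^2=\int_{\mathbb R}|p|^2e^{-mw^2/2}dw$. Among monic polynomials of degree $j$, the scaled Hermite polynomial has the least value of $\|p\|^2$, namely $\sqrt{2\pi/m}\,j!\,m^{-j}$. Its zeros $w_r$ lie in $|w|\le2\sqrt{j/m}$. Taking $b=\prod_r\beta_{Z(w_r)}$ and using (4.1), we get
$$
\inf_{\deg b\le2j}\int_\Gamma|b|^2d\omega\le D_je^{O(\Delta)}\qquad(0\le j\le k).\tag{4.2}
$$
The Hermite recurrence gives $\|wp\|\le2\sqrt{(\deg p+1)/m}\,\|p\|$. By Cauchy–Schwarz, therefore,
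$$
\int_{\mathbb R}|w|^l|p|^2e^{-mw^2/2}dw\le\Big(\frac{4(k+l)}m\Big)^{l/2}\|p\|^2\qquad(\deg p\le k).\tag{4.3}
$$

*Step 2: the lower bound.* We show that
$$
s_{2j}(W)\ge D_je^{-O(\Delta)}\qquad(0\le j\le k).\tag{4.4}
$$
Let $b$ be any real Blaschke product of degree at most $2j$. Let $Z(w_1),\dots,Z(w_i)$ be its zeros with $|w_r|<\rho$. Then $i\le j$. Put $p(w)=\prod_r(w-w_r)$, $d=\lceil k\theta^{1/4}\rceil$, and
$$
U(\zeta)=\frac1{(1+\zeta)^2}\Big(\frac{\zeta-\bar\zeta_m}{\zeta+\zeta_m}\Big)^d\prod_{r=1}^i\beta_{Z(\bar w_r)}(\zeta).
$$
Apart from $\prod_r\beta_{Z(w_r)}$, the product $b$ has at most $2(j-i)$ simple factors. Each has modulus at least $\rho/C$ at $\zeta_m$, and logarithmic derivative $O(1/\rho)$ for $|w|\le\rho/2$. On that disc, (4.1) therefore gives
$$
(bU)(Z(w))\,Z'(w)=U_0\,p(w)\overline{p(\bar w)}\,e^{\chi(w)},
$$
where $\chi$ is analytic, $|\chi(w)|\le Ck|w|/\rho$, and
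$$
|U_0|\ge\Lambda_m^{-i}(\rho/C)^{2(j-i)}e^{-O(\Delta)}.
$$

We next cancel the factor $e^\chi$. Use the coordinate $v=\beta_{\zeta_m}(Z(w))$, for which $|v|\asymp|w|$. On a disc $|v|\le\rho/C_1$ we have $|\chi|\le K|v|$, where $K=C_2k/\rho$ and $C_2\ge C_1$. Choose $\epsilon_0$ so that $I$ is mapped into this disc.

Let $\Pi(v)$ be the Taylor polynomial of $e^{-\chi}$ of degree $d-1$. Cauchy's estimate on $|v|=d/K$ bounds the $l$th Taylor coefficient by $e^d(K/d)^l$. Since $K/d\le C\theta^{-3/8}$, we have $\max_{|v|\le1}|\Pi|\le e^{O(\Delta)}$. For $|v|\le\rho/C_1$, the same coefficient bound gives
$$
|\Pi(\bar v)|\le e^{d+K|v|},\qquad|\Pi(v)-e^{-\chi}|\le(CK|v|/d)^de^{K|v|}.
$$
For the second inequality, sum the tail of the series if $|v|\le d/2K$, and bound the two terms separately otherwise.

The test function $\psi=U\cdot\Pi(\beta_{\zeta_m})$ has $H^1$ norm at most $e^{O(\Delta)}$. Also $|U(\overline{Z(w)})|\le(C|w|)^d|U(Z(w))|$ on $I$. Hence $Z(I)$ and $\overline{Z(I)}$ together contribute
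$$
\pm U_0\int_I|p|^2(1+\mathcal E)\,e^{-mw^2/2}dw
$$
to $\int_\Gamma Wb\psi\,d\zeta$, where
$$
|\mathcal E(w)|\le(CK|w|/d)^de^{CK|w|}\le\sum_{l\ge d}\frac{(2CK|w|)^l}{l!}.
$$
For $l\ge d$ we have $\sqrt{k+l}/l\le\sqrt{2k}/d$. So by (4.3), the $l$th term contributes at most $(CK\sqrt\theta/d)^l\|p\|^2\le(C\rho)^l\|p\|^2$ to the integral. The sum of these is $o(\|p\|^2)$. By (4.3) with $l=2$, the part of $\|p\|^2$ outside $I$ is also $o(\|p\|^2)$.

The two arcs therefore contribute, in modulus, at least
$$
\tfrac12|U_0|\,\|p\|^2\ge D_i(\rho/C)^{2(j-i)}e^{-O(\Delta)}\ge D_je^{-O(\Delta)}.
$$
The last step uses $D_j/D_i\le(C\theta)^{j-i}$ and $\theta=o(\rho^2)$. Since $|\int Wb\psi\,d\zeta|\le Cs_0(Wb)\|\psi\|_{H^1}$, we obtain (4.4) from (2.1). The case $j=k$ is the first assertion.

*Step 3: the upper bound.* Since $D_{j+1}/D_j\ge1/(Cm)$, (4.4) gives $s_l\ge D_{\lfloor l/2\rfloor}e^{-O(\Delta)}$ for all $l\le2k$. On the other hand, Lemma 2.2(a) and (4.2) give
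$$
\prod_{l\le2k}s_l\le e^{O(k\Delta)}\prod_{l\le2k}D_{\lfloor l/2\rfloor}.
$$
Divide out all but the last $L\le k/2$ factors. This yields $s_{2k}^L\le e^{O(k\Delta)}\big(D_k(C/\theta)^L\big)^L$. With $L=\lceil\epsilon k/\log(1/\theta)\rceil$ and $\epsilon>0$ fixed, we get
$$
\log(s_{2k}/D_k)\le2\epsilon k+O\big(\epsilon^{-1}\Delta\log(1/\theta)\big).
$$
If $k/\log^2m\to\infty$, then $\Delta\log(1/\theta)=o(k)$. Letting $\epsilon\to0$ completes the proof. ∎

## 5 Mixed poles on a time interval

On an interval, several times can be active. We place all complex poles at the saddle of the last time, and move the real poles slightly in favour of the other times. Write $\Phi=\Phi_T$.

**Lemma 5.1.** *Let $\nu$ be optimal. Then every active time has a nonreal saddle. Moreover, there are a nonreal $\xi\in\mathbb H$ and $\kappa>0$ with the following property. For each small $\theta>0$ there is a probability measure $\tilde\nu$ such that, for every $t\in T$,*
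$$
f_{\tilde\nu,t}+\theta\log|\beta_\xi|\le-\Phi-\kappa\,\theta\log(1/\theta)\tag{5.1}
$$
*on some vertical line $\Re\zeta=x\le C$.*

*Proof.* Let $\xi=x_*+iy_*$ be any saddle at an active time $t$. On the line $\Re\zeta=x_*$, put $r=\min(1,||y|-y_*|)$. We have $f_{YY}\le-1/C$ for bounded $Y>0$, and $|y^2-y_*^2|\ge r^2$. Hence
$$
f_{\nu,t}\le-\Phi-r^4/C,\qquad|\beta_\xi|\le Cr.\tag{5.2}
$$
For small $\theta$ we also have
$$
\max_{0<r\le1}\big(-r^4/C+\theta\log(Cr)\big)\le-\tfrac15\theta\log(1/\theta).\tag{5.3}
$$
For a single time point the saddle is nonreal by section 3, and the lemma follows with $\tilde\nu=\nu$. Assume from now on that $t_{\min}<t_{\max}$.

*Active times before $t_{\max}$.* Let $t<t_{\max}$ be active and $t<t'\le t_{\max}$. Let $x'$ minimize $M_{\nu,t'}$, and let $\zeta'$ maximize $f_{\nu,t}$ on the upper half of $\Re\zeta=x'$. Then
$$
-\Phi\ge f_{\nu,t'}(\zeta')=M_{\nu,t}(x')+(t'-t)\Re\zeta'^2\ge-\Phi+(t'-t)\Re\zeta'^2 .
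$$
Letting $t'\downarrow t$, we find a saddle at time $t$ with $\Re\zeta^2\le0$. It is nonreal, and hence unique.

*A descent direction.* Let $\mathcal S$ be the set of all saddles at active times with $\Re\zeta^2\le0$. It is a compact subset of the open first quadrant. We have
$$
\partial_ag(\zeta,a)=\Re\frac{2\zeta}{\zeta^2-a^2}=\frac{2x\,(|\zeta|^2-a^2)}{|\zeta^2-a^2|^2}.
$$
For $\zeta\in\mathcal S$, the equation $\Re(\zeta\phi'(\zeta))=0$ thus gives
$$
|\zeta|\int_{[0,\infty)}\partial_ag\,d\nu=\int_{[0,\infty)}(|\zeta|-a)\,\partial_ag\,d\nu-2t\,\Re\zeta^2 .
$$
Both terms on the right are nonnegative. If both vanish, then $\arg\zeta=\pi/4$ and $\nu=\alpha\delta_{|\zeta|}+(1-\alpha)\delta_\infty$, so that $\Phi=\alpha\log(1+\sqrt2)$. By (3.4), every time in $T$ is then active with the same saddle $\zeta$. This is impossible, because $\phi'(\zeta)=0$ determines $t$.

Consequently, a sufficiently small translate $\nu'$ of $\nu$ to the right satisfies $G^{\nu'}>G^\nu$ on $\mathcal S$. Put $\tilde\nu=(1-\delta)\nu+\delta\nu'$, so that $f_{\tilde\nu,t}=(1-\delta)f_{\nu,t}+\delta f_{\nu',t}$.

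Call a time *good* if it is inactive or its saddle has $\Re\zeta^2\le0$. For $t$ near a good time $t_0$, consider a vertical line minimizing $M_{\nu,t}$. If $t_0$ is active, then near its saddle and the conjugate point we have $f_{\nu,t}\le-\Phi$ and $f_{\nu',t}\le-\Phi-1/C$. On the rest of the line, or on all of it if $t_0$ is inactive, we have $f_{\nu,t}\le-\Phi-1/C$ and $f_{\nu',t}\le C$. So on each compact set of good times,
$$
V(\tilde\nu,t)\le-\Phi-\delta/C\qquad\text{for small }\delta>0.\tag{5.4}
$$

*The last time.* All $t<t_{\max}$ are good. By optimality and (5.4), $t_{\max}$ is not. So it is active and has a saddle $\xi$ with $\Re\xi^2>0$.

Near $\xi$ and $\bar\xi$, decreasing $t$ decreases $f_{\nu,t}$. Hence (5.2) persists, with a larger $C$, for $t$ in some interval $[t_{\max}-\eta,t_{\max}]$. For these $t$, (5.3) gives
$$
f_{\tilde\nu,t}+\theta\log|\beta_\xi|\le-\Phi+C\delta-\tfrac15\theta\log(1/\theta)\qquad\text{on }\Re\zeta=\Re\xi .
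$$
Choose $\delta=\theta\log(1/\theta)/(10C)$, and use (5.4) on $[t_{\min},t_{\max}-\eta]$. This proves (5.1).

It remains to show that $\xi$ is nonreal. Otherwise $\beta_\xi=b_\xi^2$, and (5.1) is a bound for the measure $\tilde\nu+2\theta\delta_\xi$ of mass $1+2\theta$. Normalize this measure and divide $\zeta$ and $a$ by $\sqrt{1+2\theta}$. Theorem 3.2 then gives $(1+2\theta)\Phi\ge\Phi+\kappa\theta\log(1/\theta)$, which is false for small $\theta$. ∎

**Theorem 5.2.** *For every $T$ there are $C,\kappa,\theta_0>0$ such that, for $1\le k\le\theta_0m$,*
$$
m^{-C}\Big(\frac k{Cm}\Big)^k\le e^{m\Phi_T}E_{m,k}(T)\le m^C\Big(\frac km\Big)^{\kappa k}.\tag{5.5}
$$
*The upper bound is attained with one conjugate pair of multiplicity $k$. Furthermore, there is $C'=C'(T)$ such that*
$$
e^{-C'c}\le\Psi_T(c)-\Phi_T\le C'e^{-c\,\Phi_T}\qquad\text{for all }c\ge2.\tag{5.6}
$$

*Proof.* Apply Lemma 5.1 with $\theta=k/m$, and let $B_m$ be formed from the quantiles of $\tilde\nu$. Since $\xi$ is nonreal, $k\log|\beta_\xi|$ changes by $O(1)$ between $\zeta$ and $\hat\zeta$. So (3.3), (5.1) and (2.2) give
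$$
s_0(e^{mt\zeta^2}B_m\beta_\xi^k)\le m^Ce^{-m\Phi}\theta^{\kappa k}\qquad(t\in T).
$$
Lemma 2.1 yields the upper bound in (5.5).

Suppose that the lower bound fails for all $C$ and $\theta_0$. Then there is a sequence of denominators, with $k/m\to0$, whose errors are below $e^{-m\Phi}m^{-C_m}(k/C_mm)^k$, where $C_m\to\infty$. Let $B_m$ correspond to their factors $q_1$. By Lemma 2.1 and (2.1), the same bound holds for $s_{2k}(e^{mt\zeta^2}B_m)$ for all $t\in T$.

Pass to a subsequence with $\nu_m\to\nu$. By Theorem 3.2, $\nu$ is optimal. Choose $t_m\in T$ with $V(\nu_m,t_m)\ge-\Phi$, and pass to a further subsequence with $t_m\to t$. Then $t$ is active, so its saddle is nonreal by Lemma 5.1. Theorem 4.1 now gives a contradiction.

For (5.6), take $k=\lfloor\theta m\rfloor$ in the upper bound. This shows that
$$
\Psi_T(c)-\Phi\ge\frac{\theta\,(\kappa\log(1/\theta)-c\Phi)}{1+c\theta}.
$$
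For $\theta=e^{-C'c}$ and large $C'$, the right side is at least $\theta$.

Conversely, $-\log E_{m,k}\le(h+o(1))(m+2k)$ by [7]. Hence $\Psi_T(c)\le h$, which settles bounded $c$. It also shows that indices with $k>\theta_0m$ contribute at most $h(2+1/\theta_0)/c$ to the upper limit, and this is below $\Phi$ for large $c$. For $1\le k\le\theta_0m$, (5.5) gives
$$
-\log E_{m,k}-\Phi\,(m+ck)\le k\log\frac{Ce^{-c\Phi}m}{k}+C\log m\le Ce^{-c\Phi}m+C\log m .
$$
Dividing by $m+ck$ completes the proof. ∎

In particular, no selection of real poles, whether concentrated, Zolotarev or otherwise, has the best asymptotic exponent per unit cost.

## 6 Mixed poles at a single time point

By scaling we take $T=\{1\}$ and omit it from the notation. Thus $\Phi=\log(1+\sqrt2)$.

### 6.1 Adding complex poles to real ones

**Theorem 6.1.** *If $k/m\to0$ and $k/\log^2m\to\infty$, then*
$$
E_{m,k}=(\sqrt2-1)^m\,\frac{k!}{\big((4\sqrt{10}+o(1))\,m\big)^k},\tag{6.1}
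$$
*and this is attained with $q_1=(z+m/\sqrt2)^m$. Moreover, $\Psi(c)-\Phi\sim4\sqrt{10}\,(\sqrt2-1)^c$ as $c\to\infty$.*

*Proof.* The optimal measure is $\delta_a$ with $a^2=1/\sqrt2$, and its saddle is $\zeta_0=ae^{i\pi/4}$. There
$$
\phi''(\zeta_0)=2-\frac{4a\zeta_0}{(\zeta_0^2-a^2)^2}=4-2i,\qquad|\beta'_{\zeta_0}(\zeta_0)|=\frac1{2a},
$$
so $\Lambda=4a^2\sqrt{20}=4\sqrt{10}$. Theorem 4.1 with $B_m=b_a^m$, together with (2.1) and Lemma 2.1, gives the upper bound in (6.1).

For denominators within a factor $2$ of the best error, Theorem 3.2 shows that every weak limit of $\nu_m$ is optimal. Hence $\nu_m\to\delta_a$. Since $V(\nu_m,1)\ge-\Phi$, Theorem 4.1 gives the lower bound.

Now fix $\epsilon>0$. By (6.1) and Stirling's formula, there is $\theta_1>0$ such that, for $\sqrt m\le k\le\theta_1m$ and $\theta=k/m$, the quantity $-\log E_{m,k}/(m+ck)-\Phi$ lies between the two values
$$
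\frac{\theta\,(\log(e\Lambda/\theta)-c\Phi\pm\epsilon)}{1+c\theta}.
$$
Indices with $k<\sqrt m$ contribute at most $\Phi$ to $\Psi(c)$, by monotonicity in $k$. For large $c$ so do those with $k>\theta_1m$, as in the previous proof. The numerator has maximum $\Lambda e^{-c\Phi\pm\epsilon}$, attained when $\theta$ equals this same number. There $c\theta\to0$ as $c\to\infty$. Letting $\epsilon\to0$ proves the last claim. ∎

### 6.2 Adding real poles to complex ones

We use the following facts from [7, §2]. They are also proved, in our variable $\zeta$, in [17, Lemmas 3.2 and 3.4, Proposition 3.5, Theorem 3.7].

There is a piecewise analytic contour $\Gamma\subset\mathbb H$, symmetric about the real axis, which meets that axis at one point $x_0$ and ends in two rays with $\pi/4<|\arg\zeta|<\pi/2$. There is a symmetric probability measure $\mu$, whose support is a compact subarc through $x_0$, such that $G=\int g(\cdot,\xi)\,d\mu(\xi)$ is continuous and
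$$
2G-\Re\zeta^2=h\ \text{ on }\operatorname{supp}\mu,\qquad2G-\Re\zeta^2\ge h\ \text{ on }\Gamma.\tag{6.2}
$$
Finally, the square of
$$
F(\zeta)=\int\Big(\frac1{\zeta+\xi}-\frac1{\zeta-\xi}\Big)d\mu(\xi)-\zeta
$$
extends holomorphically to $\mathbb H$.

Integrating $\zeta F^2$ around the support gives
$$
0=2\int\xi^2d\mu-2\iint\frac{\xi}{\xi+\eta}\,d\mu(\xi)\,d\mu(\eta)+1=2\int\xi^2d\mu .
$$
Let $\mu_\lambda$ be $\lambda$ times the image of $\mu$ under $\zeta\mapsto\sqrt\lambda\,\zeta$. By (6.2) and the positive definiteness of $g$, it is the unique minimizer of
$$
\mathcal I(\sigma)=\iint g\,d\sigma\,d\sigma-\int\Re\zeta^2\,d\sigma
$$
among compactly supported positive measures of mass $\lambda$ on $\sqrt\lambda\,\Gamma$. By the identity just proved, $\mathcal I(\mu_\lambda)=h\lambda^2/2$.

The potential of $\mu_\lambda$ is $G_\lambda(a)=\lambda G(a/\sqrt\lambda)$. For real $a>\sqrt\lambda\,x_0$,
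$$
\partial_\lambda G_\lambda(a)=\gamma(a/\sqrt\lambda),\qquad\text{where }\gamma(x)=G(x)-\tfrac x2G'(x).
$$
Define
$$
\gamma_*=\sup_{x>x_0}\gamma(x),\qquad c_*=2h/\gamma_* .
$$
Since $\int_0^1\gamma(x_0/\sqrt\lambda)\,d\lambda=G(x_0)=(h+x_0^2)/2>h/2$, we have $c_*<4$.

**Theorem 6.2.** *If $c>c_*$, then $\Psi(c)>2h/c$. The strict inequality is realized along a sequence of denominators in which $q_1$ has a single repeated zero.*

*Proof.* Choose $\gamma_1>\gamma_2>2h/c$, a number $\lambda\in(0,1)$, and a nondegenerate compact interval $J\subset(x_0,\infty)$ such that
$$
G_1(a)-G_\lambda(a)\ge\gamma_1(1-\lambda)\qquad(a\in J).
$$
Let $0<\delta<1$, $m=\lfloor\delta n\rfloor$ and $W_a=e^{n\zeta^2}b_a^m$.

For $\alpha\in\{\lambda,1\}$, obtain a compact arc $\Gamma_\alpha\supset\operatorname{supp}\mu_\alpha$ from $\sqrt\alpha\,\Gamma$ by removing two rays on which $\Re\zeta^2\le-3h$. Let $\Omega$ be a connected neighbourhood of $[\min J,\infty]$ in the Riemann sphere whose closure avoids $\pm\Gamma_\lambda$ and $\pm\Gamma_1$. For $a\in\overline\Omega$, let $P_\alpha(a)$ be the product of the $\lfloor\alpha n\rfloor$ largest singular values of $\frac1{2\pi i}\int_{\Gamma_\alpha}W_auv\,d\zeta$.

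For $a\in J\cup\{\infty\}$, removing the rays changes the form by $O(e^{-3hn})$ in norm. By (2.1) and (2.3), we have $s_j(W_a)\ge s_{2n}(e^{n\zeta^2})=e^{-2hn+o(n)}$ for $j\le n$. So for these $a$,
$$
P_\alpha(a)=(1+o(1))\prod_{j<\lfloor\alpha n\rfloor}s_j(W_a).\tag{6.3}
$$
Put
$$
u_\alpha(a)=n^{-2}\log P_\alpha(a)+\frac{h\alpha^2}2-\delta\int\log|b_a|\,d\mu_\alpha .
$$

We first bound $u_\alpha$ from above. Apply Lemma 2.2(b), truncate $g$, and pass to a weak limit of the configurations maximizing the integrand. For $a_n\to a$, this gives
$$
\limsup n^{-2}\log P_\alpha(a_n)\le-\min_\sigma\Big(\mathcal I(\sigma)-\delta\int\log|b_a|\,d\sigma\Big),
$$
where $\sigma$ runs over positive measures of mass $\alpha$ on $\Gamma_\alpha$. A minimizer has $\mathcal I(\sigma)\le\mathcal I(\mu_\alpha)+O(\delta)$. By lower semicontinuity and uniqueness, it tends weakly to $\mu_\alpha$ as $\delta\to0$, uniformly in $a$. The functions $\log|b_a|$ form a compact family in $C(\Gamma_\alpha)$. Hence for every $\epsilon>0$ we can fix $\delta$ so that
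$$
u_\lambda,\ u_1\le\epsilon\delta\quad\text{on }\overline\Omega\quad\text{for all large }n.
$$

We obtain a lower bound by varying the pole. The number $P_\lambda(a)$ is the norm of an exterior power of an operator that depends holomorphically on $a$. The integral in $u_\lambda$ is harmonic in $a$. So $u_\lambda$ is subharmonic in $\Omega$. At $a=\infty$ the real pole disappears, and $u_\lambda(\infty)\to0$ by (2.3) and (6.3).

Let $\varpi>0$ be the harmonic measure of $J$ at $\infty$ in $\Omega\setminus J$. It does not depend on $\epsilon$, $\delta$ or $n$. The two-constants theorem gives
$$
u_\lambda(\infty)\le\varpi\max_Ju_\lambda+(1-\varpi)\epsilon\delta .
$$
For large $n$, there is thus $a\in J$ with $u_\lambda(a)\ge-\epsilon\delta/\varpi$. Subtracting $u_1(a)$ and using (6.3), we find
$$
n^{-2}\sum_{\lfloor\lambda n\rfloor\le j<n}\big(-\log s_j(W_a)-hj\big)\ge\delta\big(\gamma_1(1-\lambda)-\epsilon(1+1/\varpi)\big)-o(1).
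$$
If $\epsilon$ was chosen small enough, some $j$ in this range satisfies $-\log s_j(W_a)\ge hj+\gamma_2m$. With $k=\lceil j/2\rceil$, (2.1) and Lemma 2.1 give
$$
-\log E_{m,k}\ge\frac{2h}c\,(m+ck)+\Big(\gamma_2-\frac{2h}c\Big)m-O(\log n).
$$
Since $m/(m+ck)$ is bounded away from zero, the theorem follows. ∎

### 6.3 Numerical values of the constants

Let $\xi_\pm$ be the endpoints of $\operatorname{supp}\mu$, and put $r(x)=|x^2-\xi_+^2|$. By [17, (3.8), (3.10), (3.11)], we have $xF'-F=2C_0/r$ for $x>x_0$, where $C_0\int_0^\infty dx/r=h$. Since $G'=F+x$ and $\gamma(\infty)=0$, it follows that $\gamma(x)=C_0\int_x^\infty ds/r(s)$. Hence
$$
c_*=2\int_0^\infty\frac{dx}{r(x)}\bigg/\int_{x_0}^\infty\frac{dx}{r(x)}\ >\ 2 .
$$
The elliptic parametrization of the arc [7], [11] gives $\xi_\pm^2\approx-1.1949\pm1.3887i$ and $x_0^2\approx0.3924$. The two integrals are then about $1.2166$ and $0.8900$, so $c_*\approx2.73$. These decimals are numerical evaluations and are not used in any proof.

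For comparison, the two pure strategies break even at $c=2h/\Phi\approx5.06$. At $c=8.7$, the leading term for $\Psi(c)-\Phi$ in Theorem 6.1 is about $0.006$, less than one percent of $\Phi$. This figure is only indicative, because that formula is asymptotic in $c$.

## 7 Conclusions

On every compact positive time interval, and at every price $c\ge2$ of a complex solve, one repeated conjugate pair improves the asymptotic efficiency of the best shared real poles. No placement of complex poles improves it by more than an amount exponentially small in $c$. The preference for real poles in [9] is therefore never exactly optimal in this cost model, but it rapidly becomes nearly optimal as $c$ grows. For a single time point we found the sharp size of the gap, and showed that mixed approximants beat both pure strategies when $c>c_*$.

We have not determined the exact rate for a fixed ratio $k/m$, or the best $\kappa$ in (5.5) when $t_{\min}<t_{\max}$. Theorem 6.2 is proved only along a sequence of budgets, and we do not know whether $\Psi(c)=2h/c$ for $2<c\le c_*$. Our model counts solves. It does not account for rounding errors, for the reuse of factorizations, or for the sequential nature of repeated poles.
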